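\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Which Equilibria of Mean Field Games with Singular Controls Survive a Velocity Bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solutions of mean field games (MFGs) with singular controls of finite variation are often obtained by bounding the velocity of the control by $\theta$ and letting $\theta\to\infty$. This paper asks which solutions arise in this way. The state is a controlled one-dimensional Brownian motion. The running cost is coercive and uniformly convex in the player's own state, but need not be monotone. We show that (i) for a symmetric interaction kernel, every limit has the same average running cost before and after each jump at a positive time; (ii) for a general kernel, a deterministic initial state and vanishing noise, jumps are selected by Maxwell's equal-area rule, which is necessary away from critical levels and sufficient for all but countably many horizons; and (iii) there are games with exactly one solution for every finite $\theta$ and a continuum of solutions of finite variation.
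\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ingular} controls let a player move instantly at a proportional cost. In an MFG \cite{LL} they also let a whole population move instantly, each player jumping because all the others do. Cao, Guo and Lee \cite{CGL} proposed to replace the MFG with controls of finite variation by the more tractable MFG in which the velocity is at most $\theta$. They work under a monotonicity assumption, whose role is to make the equilibrium unique.

Without uniqueness, a natural question is what this replacement keeps. \emph{Which collective jumps can be reproduced by players who are very fast, but not infinitely fast?}

\paragraph{Velocity bounds and singular controls}
For one controller, optimal controls of bounded velocity approximate an optimal singular control \cite{MT,LZ}. For games, the known results go in one direction. Limits of equilibria of bounded velocity are singular equilibria; see Dianetti and Ferrari \cite{DF} for $N$ players and Denkert and Horst \cite{DH} for MFGs. Fu and Horst \cite{FH} obtain singular solutions as limits of regularized ones. They also approximate a \emph{given} singular solution, but by admissible control rules rather than by equilibria. It is noted in \cite{DH} that the method does not guarantee that every equilibrium is reached. We know of no earlier example of a lost equilibrium, and of no criterion for survival.

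\paragraph{Our work}
Call a solution \emph{attainable} if it is a limit of solutions of bounded velocity. For a controlled Brownian motion and a uniformly convex cost $f_0(x,y)$, we show that attainable solutions obey a jump condition that the singular game itself does not impose.

The mechanism is easiest to see heuristically, without noise. Put $G'(x)=\partial_1f_0(x,x)$, and let $\rho(y)$ be the amount by which the adjoint variable $y$ exceeds the price of control. Then $G(x_t)-\theta\rho(y_t)$ is constant in time. The second term vanishes while the population rests and is nonpositive while it moves. So the population can only cross a hill of $G$, and must land at the height from which it left. This is Maxwell's equal-area rule.

The Main Theorem has three parts. For symmetric $f_0$, it gives an exact jump condition at every noise level and for every bounded initial state. For general $f_0$, a deterministic initial state and small noise, it shows that the equal-area rule is necessary and sufficient, apart from stated degenerate cases; in particular, some collective jumps do survive. Finally, it shows that a bistable game can have a unique solution for every $\theta<\infty$ and a continuum of solutions for $\theta=\infty$. We do not obtain a sufficient condition for attainability at large noise.

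The main difficulty is that noise adds a second-order term to the conserved quantity, and this term could absorb the jump. A smooth-fit argument excludes this (Proposition \ref{smooth}). The surviving jumps are constructed by a shooting argument that is uniform in the noise and in $\theta$.

\paragraph{Other related work}
Conservation of energy is well known for potential MFGs with regular controls \cite{CLLP}, and non-monotone MFGs of that kind can have oscillating solutions \cite{Cirant}. Selection by adjustment frictions goes back to \cite{MM}. For finitely many actions, Hofbauer and Sorger \cite{HS} use a Hamiltonian to show that the optimizer of the potential is absorbing; the uniqueness in part c) is an analogue of their result. That a vanishing regularization leaves a condition on jumps is familiar from rate-independent systems \cite{MRS}. Other limits, such as $N\to\infty$ in \cite{DJS}, can select minimizers of a potential. The velocity bound acts differently: the paths in part b) pay to move between points of equal potential.

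\section{Problem formulations and main results}

Fix $T,\sigma,\gamma_1,\gamma_2>0$, and put $\gamma=\gamma_1\wedge\gamma_2$ and $I=[-\gamma_1,\gamma_2]$. Let $W$ be a Brownian motion, $x_{0-}$ an independent bounded random variable with law $\mu_{0-}$, and $(\mathcal F_t)$ their augmented filtration. Write $W^*=\sup_{t\le T}|W_t|$, $\|\cdot\|$ for the norm of $L^2(dt\otimes P)$, and $D^1$ for the Wasserstein distance of order one.

A \emph{flow} is a measurable family $\mu=\{\mu_t\}_{t\le T}$ of probability measures on $\R$ with bounded second moments. The set $\mathcal M$ of flows, modulo null sets of times, carries the metric $\int_0^TD^1(\mu_t,\mu_t')dt$. Distribution functions embed $\mathcal M$ isometrically as a convex subset of a translate of $L^1([0,T]\times\R)$.

\subsection{Problems of mean field games}

Let $\mathcal U$ be the set of adapted c\`adl\`ag processes $\xi$ of finite variation with $\xi_{0-}=0$ and $\E V_T^2<\infty$. Here $\xi=\xi^+-\xi^-$ is the minimal decomposition and $V=\xi^++\xi^-$. Let $\mathcal U_\theta$ consist of the absolutely continuous controls with $\xi_0=0$ and $|\dot\xi_t|\le\theta$. The state and the cost are
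\[
x_t=x_{0-}+\sigma W_t+\xi_t,\qquad
J(\xi|\mu)=\E\Big[\int_0^Tf(x_t,\mu_t)dt+\gamma_1\xi^+_T+\gamma_2\xi_T^-\Big],
\]
where $f(x,\nu)=\int f_0(x,y)\nu(dy)$. We write $\bar x_t=\E x_t$.

\begin{definition}[Solutions]
Let $\mu_t$ be the law of $x_t$ for each $t$. The pair $(\xi,\mu)$ solves \emph{(MFG-FV)} if $\xi$ minimizes $J(\cdot|\mu)$ over $\mathcal U$. It solves \emph{(MFG-BD)} if $\xi$ minimizes $J(\cdot|\mu)$ over $\mathcal U_\theta$. A solution of \emph{(MFG-FV)} is \emph{attainable} if its flow is the limit in $\mathcal M$ of flows of solutions of \emph{(MFG-BD)} along some sequence $\theta_n\to\infty$.
\end{definition}

\subsection{Main results}

\subsubsection{Technical assumptions}
There are constants $\kappa,L>0$ such that the following hold.
\begin{itemize}
\item[(A1).] $f_0\in C^2(\R^2)$ has at most quadratic growth, $\kappa\le\partial_{11}f_0\le L$, and $|\partial_{12}f_0|\le L$.
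\item[(A2).] $x\,\partial_1f_0(x,y)+y\,\partial_1f_0(y,x)\ge\kappa(x^2+y^2)-L$ for all $x,y$.
\end{itemize}
In comparison with \cite{CGL}, there is no uncontrolled drift, the cost grows quadratically, and monotonicity is dropped. By (A1), $f_x$ is $L$-Lipschitz in $x$ and in $D^1$. Put
\[
g(x)=\partial_1f_0(x,x),\qquad G(x)=\int_0^xg(u)du .
\]
By (A2), $G(x)\to\infty$ as $|x|\to\infty$. A point $a$ is \emph{stable} if $g(a)=0$ and $|\partial_{12}f_0(a,a)|<\partial_{11}f_0(a,a)$.

\begin{definition}[Equal-area path]
A \emph{hill} is an interval $[a,b]$ with $G(a)=G(b)$, $G>G(a)$ on $(a,b)$, and $g(a)>0>g(b)$. Let $x_{0-}$ be deterministic. An \emph{equal-area path} is a nonconstant right-continuous step function $z:[0,T)\to\{a,b\}$, where $[a,b]$ is a hill containing $z_{0-}:=x_{0-}$, such that
$y_t=\int_t^Tg(z_u)du$ stays in $I$, equals $-\gamma_1$ at each upward jump of $z$, and equals $\gamma_2$ at each downward jump. A jump at time $0$ is included.
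\end{definition}

The conditions on $y$ say that $z$ solves the noiseless singular game. The hill is the additional restriction, and it fixes the timing. Between two jumps, the path stays at $r\in\{a,b\}$ for a time $(\gamma_1+\gamma_2)/|g(r)|$. The last jump occurs at $T-\gamma_1/|g(b)|$ or at $T-\gamma_2/g(a)$. For instance, if $x_{0-}=a$ and $0<T-\gamma_1/|g(b)|<(\gamma_1+\gamma_2)/g(a)$, there is an equal-area path with one jump.

\begin{mainthm}
Assume \emph{(A1)--(A2)}. Then attainable solutions exist, and the following hold.
\begin{itemize}
\item[a).] Let $f_0$ be symmetric and $F(\nu)=\frac12\int f(x,\nu)\nu(dx)$. Every attainable solution satisfies
\[
F(\mu_t)=F(\mu_{t-})\quad\text{for all }t\in(0,T),\qquad F(\mu_0)\le F(\mu_{0-}).
\]
\item[b).] Let $x_{0-}$ be deterministic. Let $z:[0,T)\to\R$ be c\`adl\`ag and nonconstant, with $G(z_0)$ not a critical value of $G$. If attainable solutions with noise levels $\sigma_n\to0$ satisfy $\|x^n-z\|\to0$, then $z$ is an equal-area path.

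Conversely, let $T$ lie outside a countable set determined by $g,\gamma_1,\gamma_2,x_{0-}$. For every equal-area path $z$ there are attainable solutions with $\|x^\sigma-z\|\to0$ as $\sigma\to0$. Within $o(1)$ of each positive jump time of $z$, the mean $\bar x^\sigma$ has a jump of size at least $b-a-o(1)$.
\item[c).] Let $a\ne b$ be stable points, let $a$ be the unique global minimizer of $G$, and let $x_{0-}=a$. Take $\gamma_1,\gamma_2$ small enough, and then $\sigma$ small enough. Then \emph{(MFG-BD)} has exactly one solution for every $\theta>0$, and exactly one solution of \emph{(MFG-FV)} is attainable. However, \emph{(MFG-FV)} has distinct unattainable solutions indexed by $\tau\in[T/3,2T/3]$, whose means jump at $\tau$ by at least $|b-a|/2$.
\end{itemize}
\end{mainthm}

\begin{remark}
A standard example is $f_0(x,y)=\frac A2(x-y)^2+U(x)+U(y)$, with $U\in C^2$, $\sup|U''|<A$ and $\liminf_{|x|\to\infty}U'(x)/x>0$. Here $G=U-U(0)$ and $F(\nu)=\frac A2\operatorname{Var}(\nu)+\int U\,d\nu$. The stable points are the nondegenerate local minima of $U$, so c) applies to a tilted double well.
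\end{remark}

\begin{remark}
Adding a function of $y$ alone to $f_0$ changes no solution. Hence a) covers the costs $h(x)+k(x,y)$ with $k$ symmetric. Also, after adding $-M(b-a)y$ with $M$ large, the unattainable solutions constructed for c) all have a lower cost than the attainable one.
\end{remark}

\section{Derivation of the Main Theorem}

We first study the control problems for a fixed flow, then the game (MFG-BD), and then prove the three statements. Unless stated otherwise, constants $C$ are independent of $\theta$ and stay bounded as $\sigma\to0$.

\subsection{Control problems}

\subsubsection{Control problem of bounded velocity}
The shooting argument needs a linear terminal cost. For $\mu\in\mathcal M$ and $q\in\R$, consider
\begin{equation}\tag{Control-BD}\label{BD}
\inf_{\xi\in\mathcal U_\theta}\ J(\xi|\mu)+q\,\E\xi_T .
\end{equation}
Inside integrals, $f_x$ and $f_{xx}$ are evaluated at $(x_t,\mu_t)$. The adjoint pair $(Y,Z)$ of a control is defined by
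\[
Y_t=q+\E\Big[\int_t^Tf_x\,du\,\Big|\,\mathcal F_t\Big],\qquad dY_t=-f_x\,dt+Z_t\,dW_t .
\]
Integration by parts gives
\begin{equation}\label{ibp}
\E\int_{[0,T]}Y\,d\zeta=\E\Big[\int_0^Tf_x\,\zeta_t\,dt+q\zeta_T\Big],\qquad\zeta\in\mathcal U .
\end{equation}
Put $c(\alpha)=\gamma_1\alpha^++\gamma_2\alpha^-$, $\rho=\operatorname{dist}(\cdot,I)$ and $H(p)=\min_{|\alpha|\le\theta}(\alpha p+c(\alpha))=-\theta\rho(p)$.

As a function of $\dot\xi$, the cost is continuous and strictly convex on a weakly compact convex subset of $L^2(dt\otimes P)$. So there is a unique minimizer. By \eqref{ibp}, its first-order condition is
\begin{equation}\label{foc}
Y_t\dot\xi_t+c(\dot\xi_t)=-\theta\rho(Y_t)\qquad dt\otimes P\text{-a.e.}
\end{equation}
Thus $\dot\xi_t=0$ when $Y_t$ is interior to $I$, and $|\dot\xi_t|=\theta$ when $Y_t\notin I$. The minimizers for $(\mu,q)$ and $(\mu',q')$ satisfy $(Y-Y')(\dot\xi-\dot\xi')\le0$. Hence
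\begin{equation}\label{mono}
\E\int_0^T\big(f_x(x_t,\mu_t)-f_x(x'_t,\mu'_t)\big)(\xi_t-\xi'_t)dt+(q-q')\E(\xi_T-\xi_T')\le0 .
\end{equation}
By (A1), the minimizer therefore depends continuously on $(\mu,q)$ in the norm $\|\cdot\|$, for flows with a common bound on second moments.

Let $\Lambda=2(W^*+\E W^*)$. For small $\delta>0$, fix a continuous $\chi_\delta:\R\to[0,1]$ that equals $1$ on $[-\gamma_1+3\delta,\gamma_2-3\delta]$ and vanishes outside $[-\gamma_1+2\delta,\gamma_2-2\delta]$.

\begin{proposition}\label{work}
For the minimizer of \eqref{BD}, put $e_t=\theta\,\E\rho(Y_t)$ and $m_t=\frac\sigma2\E Z_t$.
\begin{itemize}
\item[(i)] $0\le Z\le\sigma LT$. The function $m$ has a continuous version, $m_t+\frac{\sigma^2}2Lt$ is nondecreasing, and
\begin{equation}\label{workid}
\E\int_0^t\Big(f_x\,d\xi+\frac{\sigma^2}2f_{xx}\,du\Big)=(e_t-m_t)-(e_0-m_0),\qquad t\in[0,T].
\end{equation}
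\item[(ii)] For all $s<t$ in a set of full measure,
\[
\E[\chi_\delta(Y_s)(Z_t-Z_s)]\le\sigma LT\;P\Big(\sup_{s\le u\le t}|Y_u-Y_s|\ge\delta\Big).
\]
\item[(iii)] If $x_{0-}$ is deterministic, then $|x_t-\bar x_t|\le\sigma\Lambda$ and $|Y_t-\E Y_t|\le LT\sigma\Lambda$ for all $t$, a.s.
\end{itemize}
\end{proposition}

\begin{proof}
Let $H^\epsilon$ and $f^\epsilon$ be mollifications of $H$ and of $(t,x)\mapsto f(x,\mu_t)$ at scale $\epsilon<\delta$, where $\mu_t$ is a fixed measure for $t\notin[0,T]$. The convex function $c^\epsilon(\alpha)=\sup_p(H^\epsilon(p)-\alpha p)$ is within $\theta\epsilon$ of $c$ on $[-\theta,\theta]$.

Step 1. Consider the problem with costs $f^\epsilon,c^\epsilon$, and drop the superscript. Its HJB equation is
\[
v_t+\tfrac{\sigma^2}2v_{xx}+H(v_x)+f=0,\qquad v(T,x)=qx .
\]
Since $H$ is smooth and Lipschitz, Picard iteration on Duhamel's formula gives a solution with $v_x$ continuous and of linear growth. It is smooth for $t<T$ by interior parabolic regularity. By verification, $v$ is the value function and $\dot\xi_t=H'(v_x(t,x_t))$ is optimal. The cost is jointly convex in the initial state and the control, and its second derivative in the initial state is at most $LT$. Hence $0\le v_{xx}\le LT$.

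Put $w_t=v_{xx}(t,x_t)$. Differentiating the equation once shows that $Y_t=v_x(t,x_t)$ and $Z_t=\sigma w_t$. Differentiating it twice and applying It\^o's formula gives
\begin{align*}
dw_t&=-\big(H''(Y_t)w_t^2+f_{xx}\big)dt+dM_t,\\
dH(Y_t)&=\big(-f_x\dot\xi_t+\tfrac{\sigma^2}2H''(Y_t)w_t^2\big)dt+H'(Y_t)Z_t\,dW_t .
\end{align*}
The local martingale $M$ is bounded, so it is a martingale. The terms with $H''$ cancel in $\E[H(Y_t)+\frac{\sigma^2}2w_t]$. This gives \eqref{workid}, with $e_t=-\E H(Y_t)$. Since $H''\le0$, the function $\E w_t+Lt$ is nondecreasing.

For (ii), let $S$ be the first time after $s$ at which $|Y-Y_s|\ge\delta$. On $\{\chi_\delta(Y_s)>0\}$ we have $H''(Y)=0$ up to $S$. So $\E[\chi_\delta(Y_s)(w_{t\wedge S}-w_s)]\le0$, while $w_t-w_{t\wedge S}\le LT\,1_{\{S\le t\}}$.

For (iii), let $\tilde x$ follow the same feedback with an independent Brownian motion $\tilde W$. The feedback is nonincreasing in $x$. Looking back to the last zero of $x-\tilde x$, we obtain $|x_t-\tilde x_t|\le2\sigma(W^*+\tilde W^*)$. Also $|Y_t-\tilde Y_t|\le LT|x_t-\tilde x_t|$. Now average over $\tilde W$.

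Step 2. Let $\epsilon\to0$. For a.e.\ $t$, $f^\epsilon(t,\cdot)\to f(\cdot,\mu_t)$ in $C^2_{\rm loc}$. By dominated convergence, the cost functionals converge uniformly on $\mathcal U_\theta$. Uniform convexity gives $\|\xi^\epsilon-\xi\|\to0$. Consequently $f_x^\epsilon(t,x_t^\epsilon)\to f_x(x_t,\mu_t)$ and $Z^\epsilon\to Z$ strongly in $L^2(dt\otimes P)$, $\dot\xi^\epsilon\to\dot\xi$ weakly, and $\E\sup_t|Y_t^\epsilon-Y_t|^2\to0$. Along a subsequence, the assertions pass to the limit at almost all times. Since $e$ and the left side of \eqref{workid} are continuous, $m$ has a continuous version for which \eqref{workid} holds at all times. Assertion (iii) extends to all times by continuity.
\end{proof}

By \eqref{foc}, $\gamma V_t\le-\int_0^tY\,d\xi$. Integrating by parts, we obtain the pathwise bound
\begin{equation}\label{fuel}
\gamma V_t\le-Y_t\xi_t-\int_0^t\xi f_x\,du+\int_0^t\xi Z\,dW .
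\end{equation}

\begin{lemma}\label{moments}
Let $q=0$. Each moment of $V_T$ is at most a constant $C$ that depends on $\mu$ only through a bound on $\int_0^T\!\int x^2\mu_t(dx)dt$. For solutions of \emph{(MFG-BD)}, the constant does not depend on the solution.
\end{lemma}

\begin{proof}
By (A1), $-\xi_tf_x(x_t,\mu_t)\le-\frac\kappa2\xi_t^2+\frac1{2\kappa}f_x(x_t-\xi_t,\mu_t)^2$. Since $Y_T=0$, \eqref{fuel} gives
\[
\gamma V_T\le\frac1{2\kappa}\int_0^Tf_x(x_{0-}+\sigma W_t,\mu_t)^2dt+R,\qquad R=\int_0^T\xi Z\,dW-\frac\kappa2\int_0^T\xi^2dt .
\]
For $\lambda=\kappa/(\sigma LT)^2$, $e^{\lambda R}$ is dominated by the stochastic exponential of $\lambda\int\xi Z\,dW$. So $\E e^{\lambda R}\le1$, which proves the first claim.

For a solution, (A2) gives $\E[x_tf_x(x_t,\mu_t)]\ge\kappa\E x_t^2-L/2$, and \eqref{fuel} gives $\E\int_0^T\xi f_x\,dt\le0$. Hence
$\kappa\|x\|^2-LT/2\le\E\int_0^T(x_{0-}+\sigma W_t)f_x\,dt\le C(1+\|x\|)$, and $\|x\|\le C$.
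\end{proof}

\subsubsection{Control problem of finite variation}
The next theorem is a version of the approximation results in \cite{LZ,DF}. What we need in addition is the convergence of $Z$ and of $e$.

\begin{theorem}\label{limit}
Let $\theta_n\to\infty$, $\sigma_n\to\sigma\ge0$, $q_n\to q$, and $\mu^n\to\mu$ in $\mathcal M$ with a common bound on second moments. Let $\xi^n$ be the minimizers of \eqref{BD}, and suppose that every moment of $V^n_T$ is bounded in $n$. Then there is $\xi\in\mathcal U$, with adjoint pair $(Y,Z)$ for the limiting data, such that
\[
\|\xi^n-\xi\|+\|Z^n-Z\|+\E\sup_t|Y_t^n-Y_t|^2+\int_0^Te^n_t\,dt\to0,
\]
and
\begin{equation}\label{slack}
Y_t\in I\text{ for all }t,\qquad\int_{[0,T]}(Y+\gamma_1)d\xi^+=\int_{[0,T]}(\gamma_2-Y)d\xi^-=0 .
\end{equation}
If $q=0$, then $\xi$ is the unique minimizer of $J(\cdot|\mu)$ over $\mathcal U$.
\end{theorem}

\begin{proof}
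Since $Z^n$ is uniformly bounded, Kolmogorov's criterion bounds all moments of the $C^{1/4}[0,T]$ norm $N_n$ of $Y^n$. By \eqref{foc}, $Y^n$ spends a time at most $V^n_T/\theta_n$ outside $I$. Hence
\[
\rho_n^*:=\sup_t\rho(Y^n_t)\le CN_n(V_T^n/\theta_n)^{1/4}.
\]
If $Y^n$ never visits $I$, this still holds, because then $V^n_T=\theta_nT$. So $\rho^*_n\to0$ in $L^2(P)$, and $\int_0^Te^n_tdt=\E\int\rho(Y^n)dV^n\le\E[\rho_n^*V_T^n]\to0$.

Next, \eqref{foc} gives $\int(Y^n-Y^k)d\xi^n\le\rho_k^*V^n_T$. Add this to the same inequality with $n$ and $k$ exchanged. By \eqref{ibp} and (A1),
\[
\kappa\|\xi^n-\xi^k\|^2\le o(1)\,(1+\|\xi^n-\xi^k\|)\qquad\text{as }n,k\to\infty .
\]
So $\xi^n$ converges to some $\xi$. Along a subsequence it converges almost everywhere. Therefore $\xi$ has an adapted c\`adl\`ag version with $\xi_T=\xi_{T-}$ and $\xi_T^\pm\le\liminf\xi_T^{n,\pm}$ along that subsequence. The adjoint pairs converge because $f_x$ is Lipschitz. Thus $Y$ stays in $I$, and in particular $q\in I$.

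By \eqref{ibp} and \eqref{foc},
\[
\E\Big[\int_0^Tf_x(x^n_t,\mu_t^n)\xi_t^n\,dt+(\gamma_1+q_n)\xi_T^{n,+}+(\gamma_2-q_n)\xi_T^{n,-}\Big]\le0 .
\]
By Fatou's lemma the same holds in the limit. In view of \eqref{ibp}, this says that the sum of the two nonnegative integrals in \eqref{slack} has nonpositive expectation. So both vanish. If $q=0$, then \eqref{ibp}, \eqref{slack} and (A1) give $J(\zeta|\mu)-J(\xi|\mu)\ge\frac\kappa2\|\zeta-\xi\|^2$ for all $\zeta\in\mathcal U$. A jump at $T$ only adds cost, so the minimizer is unique.
\end{proof}

Apply Lemma \ref{moments} and Theorem \ref{limit} to a fixed flow. It follows that $J(\cdot|\mu)$ always has a unique minimizer over $\mathcal U$, which satisfies \eqref{slack} and the bounds of Lemma \ref{moments}. By \eqref{slack}, two such minimizers satisfy \eqref{mono} with $q=q'=0$.

We now show that the second-order term does not jump, even when the flow does.

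\begin{proposition}\label{smooth}
In Theorem \ref{limit}, let $\sigma>0$. Then $m_t=\frac\sigma2\E Z_t$ has a version that is continuous on $(0,T)$.
\end{proposition}

\begin{proof}
The bounds on $Z$, the monotonicity of $m_t+\frac{\sigma^2}2Lt$ and Proposition \ref{work}(ii) pass to the limit. So $m$ has a version with one-sided limits and no downward jumps. Fix $r\in(0,T)$. It remains to show that $m_{r+}\le m_{r-}$.

Let $B=\{Y_r\in\partial I\}$ and $\Delta W=W_{r+h}-W_r$, and put
\[
\Delta=\int_r^{r+h}Z\,dW=Y_{r+h}-Y_r+\int_r^{r+h}f_x\,dt .
\]
Since $Y$ stays in $I$, we have $\Delta\ge-\int_r^{r+h}|f_x|dt$ on $\{Y_r=-\gamma_1\}$, and $\Delta\le\int_r^{r+h}|f_x|dt$ on $\{Y_r=\gamma_2\}$. As $\E[\Delta|\mathcal F_r]=0$, this gives $\E[1_B|\Delta|]\le Ch$. By the It\^o isometry and the Cauchy--Schwarz inequality,
\begin{equation}\label{fit}
\E\Big[1_B\int_r^{r+h}Z_t\,dt\Big]=\E[1_B\,\Delta\,\Delta W]\le\big(\E[1_B|\Delta|]\big)^{1/2}\big(\E[|\Delta|(\Delta W)^2]\big)^{1/2}\le Ch^{5/4}.
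\end{equation}
Since $Z\ge0$,
\[
Z_{r+u}-Z_{r-u}\le\chi_\delta(Y_{r-u})(Z_{r+u}-Z_{r-u})+(1-\chi_\delta(Y_{r-u}))Z_{r+u}.
\]
Let $u\downarrow0$ outside a null set. The first term has expectation at most $o(1)$, by Proposition \ref{work}(ii) and the continuity of $Y$. In the second, replacing $Y_{r-u}$ by $Y_r$ changes the expectation by $o(1)$. Hence
\[
\E[Z_{r+u}-Z_{r-u}]\le o(1)+\E[1_BZ_{r+u}]+\sigma LT\,P\big(0<\operatorname{dist}(Y_r,\partial I)<3\delta\big).
\]
Average over $u\in(0,h)$, let $h\to0$ using \eqref{fit}, and then let $\delta\to0$.
\end{proof}

\subsection{Game (MFG-BD)}

The flow of any control satisfies $D^1(\mu_s,\mu_t)\le\sigma\sqrt{t-s}+\E V_t-\E V_s$ for $s<t$. If $\sigma$ and $\E V_T^2$ are bounded, these flows also take values in a fixed $D^1$-compact set. By Helly's selection theorem they form a relatively compact subset of $\mathcal M$. In particular, the closed convex hull $\mathcal K_\theta$ of the flows of controls in $\mathcal U_\theta$ is compact.

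\begin{theorem}\label{exist}
The game \emph{(MFG-BD)} has a solution for each $\theta$. Any sequence of solutions with $\theta_n\to\infty$ has a subsequence whose flows converge. Along any such subsequence, the solutions converge to a solution of \emph{(MFG-FV)} in the sense of Theorem \ref{limit}.
\end{theorem}

\begin{proof}
The map from $\mu$ to the flow of its optimal control is continuous from $\mathcal K_\theta$ to itself, so Schauder's theorem applies. The other assertions follow from Lemma \ref{moments}, the compactness just noted, and Theorem \ref{limit}.
\end{proof}

Call $(\xi,\mu)$ a \emph{$q$-solution} if $\xi$ is the minimizer of \eqref{BD} and $\mu$ is its flow. The $0$-solutions are the solutions of (MFG-BD).

\begin{lemma}\label{energy}
Let $x_{0-}$ be deterministic and $\sigma\le1$. Every $q$-solution satisfies, with $\mathcal E=G(x_{0-})-e_0$ and $C=C(L,T)$,
\begin{equation}\label{en}
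|G(\bar x_t)-e_t-\mathcal E|\le C\sigma\big(1+(\E V_t^2)^{1/2}\big),\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
By Proposition \ref{work}(iii),
\begin{equation}\label{fg}
|f_x(x_t,\mu_t)-g(\bar x_t)|\le L\sigma(\Lambda+\E\Lambda).
\end{equation}
Also $G(\bar x_t)-G(x_{0-})=\E\int_0^tg(\bar x)\,d\xi$. Compare with \eqref{workid}, in which the terms with $m$ and $f_{xx}$ are $O(\sigma^2)$.
\end{proof}

\subsection{Proof of Main Theorem}

Attainable solutions exist by Theorem \ref{exist}.

\paragraph{Proof of Main Theorem a)}
Let solutions of (MFG-BD) converge to the given solution. Apply It\^o's formula to $f_0(x_t^n,\tilde x_t^n)$, where $\tilde x^n$ is an independent copy of $x^n$. By symmetry, $F(\mu_t^n)-F(\mu_{0-})$ equals the left side of \eqref{workid}. Thus
\begin{equation}\label{cons}
F(\mu^n_t)+m^n_t-e_t^n=F(\mu_{0-})+m^n_0-e^n_0 .
\end{equation}
By Theorem \ref{limit}, along a subsequence the left side converges to $F(\mu_t)+m_t$ for a.e.\ $t$. So this sum is a.e.\ constant. The function $F(\mu_t)$ is c\`adl\`ag. By Proposition \ref{smooth}, it agrees a.e.\ on $(0,T)$ with a continuous function, so it is continuous there.

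Moreover, \eqref{cons} and Proposition \ref{work}(i) give $F(\mu^n_t)\le F(\mu_{0-})+e^n_t+\frac{\sigma^2}2Lt$. Let $n\to\infty$ and then $t\downarrow0$. \hfill$\square$

\paragraph{Proof of Main Theorem b)}
Step 1. We prove necessity. By a diagonal choice, we may assume that $x^n$ solves (MFG-BD) with $\theta_n\to\infty$. By Lemma \ref{moments}, Theorem \ref{limit} applies with $\sigma=0$. So $z$ has finite variation and satisfies \eqref{slack} with $Y_t=\int_t^Tg(z_u)du$, and $e^n\to0$ in $L^1(0,T)$.

By \eqref{en}, $\mathcal E_n$ converges to some $\mathcal E$, and $G(z_t)=\mathcal E$ for all $t$. Since $e^n\ge0$, \eqref{en} also gives $G(\bar x^n_t)\ge\mathcal E-o(1)$ uniformly in $t$. Each $\bar x^n$ is continuous and starts at $x_{0-}$. Hence $G\ge\mathcal E$ on the smallest closed interval $[a,b]$ that contains $x_{0-}$ and the range of $z$.

As $\mathcal E$ is not a critical value, $G>\mathcal E$ on $(a,b)$. So $z$ takes values in $\{a,b\}$, and it takes both. It follows that $[a,b]$ is a hill and that $z$ is an equal-area path.

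Step 2. For the converse, we embed an equal-area path $(z,y)$ in a one-parameter family. Suppose first that $x_{0-}\in\{a,b\}$ and $y_0\in\partial I$. A point is an end of at most one hill, so the waiting times listed after Definition 2 leave only countably many possible $T$. We exclude these. Two cases remain.

\emph{Case A: $y_0$ is interior to $I$}, so that $z_0=x_{0-}$. For $s$ near $s^*=y_0$, put $[a_s,b_s]=[a,b]$ and $p(s)=p_\theta(s)=s$.

\emph{Case B: $x_{0-}\in(a,b)$}, so that $y_0\in\partial I$. For $s$ near $s^*=G(a)$, let $[a_s,b_s]$ be the nearby hill with $G(a_s)=s$, and put $p(s)=y_0$. Let $p_\theta(s)$ be obtained by moving $y_0$ away from $I$ by the distance $(G(x_{0-})-s)/\theta$.

In both cases, a $q$-solution with $Y_0=p_\theta(s)$ has $\mathcal E=G(a_s)$. There is exactly one step function $z^s$ with values in $\{a_s,b_s\}$ and $z^s_{0-}=x_{0-}$ that satisfies \eqref{slack} with adjoint
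\[
y^s_t=p(s)-\int_0^tg(z^s_u)du .
\]
Indeed, \eqref{slack} determines $z^s_0$. At $a_s$, the adjoint decreases strictly; the path cannot leave before it reaches $-\gamma_1$, and must leave then. The situation at $b_s$ is symmetric. This rule defines the pair for all $t\ge0$, with jump times continuous in $s$. We have $z^{s^*}=z$ on $[0,T)$.

Put $Q(s)=y^s_T$, so $Q(s^*)=0$. We need $Q$ to take both signs in every neighborhood of $s^*$. In Case A this holds because changing $s$ shifts the pair in time, and $y$ crosses zero at $T$ with nonzero slope.

In Case B, let $k$ be the number of jumps of $z$ in $(0,T)$. Let $T_k(s)$ be the first zero of $y^s$ after the $k$th jump at a positive time. Near $s^*$ we have $Q(s)=g(z^s_T)(T_k(s)-T)$. So $Q$ takes both signs unless $T$ is a local extreme value of $T_k$. For each $k$ and each direction of the initial jump, $T_k$ is a function on the open set of levels of hills with $x_{0-}$ in their interior, and it does not depend on $T$. A real function on such a set has at most countably many local extreme values, since each is its maximum or minimum on a rational interval. We exclude these values of $T$ as well.

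We can now choose $s_1<s_2$, as close to $s^*$ as we like, with $Q(s_1)Q(s_2)<0$.

Step 3. Let $\sigma_n\to0$, $\theta_n\to\infty$, and $s^n\to s$ in $[s_1,s_2]$. We claim that any $q_n$-solutions with $Y^n_0=p_{\theta_n}(s^n)$ satisfy
\begin{equation}\label{claim}
\|x^n-z^s\|\to0,\qquad q_n\to Q(s).
\end{equation}
No bound on $q_n$ is assumed. Choose $a'<a_s$ and $b'>b_s$ with $G<G(a_s)$ on $[a',a_s)\cup(b_s,b']$. Let $t_n$ be the first time at which $\bar x^n$ hits $\{a',b'\}$, or $T$ if there is none.

On $[0,t_n]$, \eqref{fg} shows that $\E Y^n_t=Y_0^n-\int_0^t\E f_x\,du$ is bounded. By Proposition \ref{work}(iii), $|\xi^n|+|Y^n|+|f_x|\le C(1+\Lambda)$ on this interval. So \eqref{fuel} bounds every moment of $V^n_{t_n}$. Now \eqref{en} gives $G(\bar x^n_{t_n})\ge G(a_s)-o(1)$. For large $n$, therefore, $\bar x^n$ never hits $\{a',b'\}$. The bounds hold on all of $[0,T]$, and $q_n=\E Y^n_T$ is bounded.

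Every subsequence thus has a further subsequence to which Theorem \ref{limit} applies. The limit state is deterministic by Proposition \ref{work}(iii). It lies in $[a',b']$ and, by \eqref{en}, on the level $G(a_s)$. So it takes values in $\{a_s,b_s\}$. It satisfies \eqref{slack} with an adjoint that starts at $p(s)$. By the uniqueness in Step 2 it equals $z^s$, which proves \eqref{claim}.

Step 4. We remove the terminal cost. Let $\varepsilon$ be the sign of $Q(s_2)$, and let $\Pi$ be the projection onto $[s_1,s_2]$. For fixed $\sigma$ and $\theta$, consider the map
\[
(\mu,s,q)\longmapsto\Big(\{\operatorname{Law}(x_t)\},\ \Pi(s-\varepsilon q),\ p_\theta(s)-\E\int_0^Tf_x(x_t,\mu_t)dt\Big),
\]
where $x$ is the optimal state of \eqref{BD} for $(\mu,q)$. For $\mu\in\mathcal K_\theta$, the last component is bounded by some $R_\theta$, whatever $q$ is. The map is continuous from $\mathcal K_\theta\times[s_1,s_2]\times[-R_\theta,R_\theta]$ to itself. By Schauder's theorem it has a fixed point, which is a $q$-solution with $Y_0=p_\theta(s)$.

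Let $0<\delta<\min_i|Q(s_i)|$. By Step 3, there are $\sigma_0,\theta_0$ such that, for $\sigma<\sigma_0$ and $\theta>\theta_0$, every fixed point satisfies $|q-Q(s)|<\delta$ and $\|x-z^s\|<\delta$. If $\varepsilon q>0$, then $s=\Pi(s-\varepsilon q)$ forces $s=s_1$. This is impossible, since $\varepsilon Q(s_1)<-\delta$. If $\varepsilon q<0$, then $s=s_2$, which is impossible since $\varepsilon Q(s_2)>\delta$. So $q=0$, and the fixed point solves (MFG-BD).

Let $\theta\to\infty$ and use Theorem \ref{exist}. For every $\sigma<\sigma_0$, we obtain an attainable solution within $\delta+\sup_{[s_1,s_2]}\|z^s-z\|$ of $z$. This distance can be made arbitrarily small.

Step 5. Finally, we show that these solutions jump. Letting $\theta\to\infty$ in \eqref{en} gives $|G(\bar x^\sigma_t)-G(\bar x^\sigma_u)|\le C\sigma$ for a.e.\ $t,u$, and so for all $t,u<T$ by right-continuity. Since $\bar x^\sigma\to z$ in $L^2$, $G(\bar x^\sigma)\to G(a)$ uniformly. Fix a small $\delta>0$. For small $\sigma$, the mean $\bar x^\sigma$ never visits $[a+\delta,b-\delta]$. Yet it lies on both sides of this interval within time $\delta$ of each positive jump time of $z$. So it jumps across the interval there. \hfill$\square$

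\paragraph{Proof of Main Theorem c)}
Steps 1 and 2 hold for any fixed $\gamma_1,\gamma_2$. In them, $o(1)$ refers to $\sigma\to0$ and is uniform over $t$, $\theta>0$ and the solutions considered.

Step 1. We show that every solution of (MFG-BD) stays near $a$. Since $e_T=0$ and $e_0\ge0$, Lemmas \ref{moments} and \ref{energy} give $G(\bar x_T)\le G(a)+C\sigma$. Hence $\bar x_T=a+o(1)$.

Let $t_*$ be the smallest time such that $|\E Y_t|\le\gamma/2$ on $[t_*,T]$. By Proposition \ref{work}(iii) and \eqref{foc}, no control is used on $[t_*,T]$ unless $LT\sigma\Lambda\ge\gamma/2$. On this interval, therefore,
\[
|\bar x_t-\bar x_T|\le\E\big[V_T\,1_{\{LT\sigma\Lambda\ge\gamma/2\}}\big]=o(1).
\]
By \eqref{fg} and $g(a)=0$, it follows that $\E Y_{t_*}=o(1)$. By continuity, $t_*=0$ for small $\sigma$. Thus
\begin{equation}\label{near}
|x_t-a|\le o(1)+\sigma\Lambda,\qquad t\in[0,T].
\end{equation}
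Attainable solutions inherit this bound.

Step 2. We prove uniqueness. Take two solutions of (MFG-BD) with the same $\theta$, or two attainable solutions. Fix $t$, put $D=x_t-x'_t$, and let tildes denote independent copies. Then
\[
f_x(x_t,\mu_t)-f_x(x'_t,\mu'_t)=\tilde\E[AD+B\tilde D],
\]
where $A$ and $B$ are the averages of $\partial_{11}f_0$ and $\partial_{12}f_0$ on the segment from $(x'_t,\tilde x'_t)$ to $(x_t,\tilde x_t)$. Put $\alpha=\tilde\E A\ge\kappa$. By the Cauchy--Schwarz inequality,
\[
|\E\tilde\E[BD\tilde D]|\le\Big(\E\tilde\E\frac{B^2}{\alpha\tilde\alpha}\Big)^{1/2}\E[\alpha D^2].
\]
By \eqref{near} and bounded convergence, the first factor is $|\partial_{12}f_0(a,a)|/\partial_{11}f_0(a,a)+o(1)$. This is less than $1$ for small $\sigma$. So \eqref{mono} forces $x=x'$.

Step 3. We set up a fixed point problem for the other solutions. Fix $\tau\in[T/3,2T/3]$, and put $r_t=a$ for $t<\tau$ and $r_t=b$ for $t\ge\tau$. Let $\hat x(\nu)$ be the minimizer of $f(\cdot,\nu)$. It is $(L/\kappa)$-Lipschitz in $D^1$.

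The minimizer of $f_0(\cdot,y)$ has derivative $-\partial_{12}f_0/\partial_{11}f_0$ in $y$. By stability, there are $\lambda<1$ and $0<\eta\le|b-a|/8$ such that it lies within $\lambda\eta$ of $r$ whenever $r\in\{a,b\}$ and $|y-r|\le\eta$. By convexity, the same holds for $\hat x(\nu)$ if $\nu$ is supported in $[r-\eta,r+\eta]$.

Let $\mathcal K^\tau$ be the closed convex set of flows with
\[
\int\big((|y-r_t|-\eta)^+\big)^2\mu_t(dy)\le16\sigma^2T\quad\text{for a.e. }t .
\]
For $\mu\in\mathcal K^\tau$, projecting $\mu_t$ onto $[r_t-\eta,r_t+\eta]$ shows that
\[
|\hat x(\mu_t)-r_t|\le\eta':=\lambda\eta+4L\sigma\sqrt T/\kappa .
\]
Take $\gamma_1,\gamma_2,\sigma$ so small that
\begin{equation}\label{small}
\kappa(\eta-\eta')>L\sigma\sqrt T+3(\gamma_1+\gamma_2)/T .
\end{equation}

Step 4. For $\mu\in\mathcal K^\tau$, we show that the optimal state over $\mathcal U$ satisfies
\begin{equation}\label{track}
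|x_t-r_t|\le\eta+2\sigma W^*,\qquad t\in[0,T).
\end{equation}
Let $[t_0,t_1)$ be $[0,\tau)$ or $[\tau,T)$, and let $r$ be the value of $r_t$ there. We prove the lower bound on $x_t$. The upper bound is symmetric.

First, the event $N=\{x_{t_0}<r-\eta\}$ is null. Put $\beta_t=W_t-W_{t_0}$. Let $S$ be the first $t\ge t_0$ with $x_t-\sigma\beta_t\ge r-\eta$, capped at $t_1$. On $N$ we have $S>t_0$. On $N\cap\{S<t_1\}$, the time $S$ lies in the support of $d\xi^+$, so $Y_S=-\gamma_1$ by \eqref{slack}. Hence $Y_S+\gamma_1\le3(\gamma_1+\gamma_2)(S-t_0)/T$ on $N$. For a.e.\ $t\in[t_0,S)$, we have $f_x\le-\kappa(\eta-\eta')+L\sigma|\beta_t|$.

Put $d=\E[1_N(S-t_0)]$. Since $\E[1_N\beta^2_{t\wedge S}]\le d$, the Cauchy--Schwarz inequality gives $\E[1_N\int_{t_0}^S|\beta_t|dt]\le\sqrt T\,d$. Therefore
\[
0\le\E[1_N(Y_{t_0}+\gamma_1)]=\E\Big[1_N\Big(Y_S+\gamma_1+\int_{t_0}^Sf_x\,dt\Big)\Big]\le\Big(\frac{3(\gamma_1+\gamma_2)}T-\kappa(\eta-\eta')+L\sigma\sqrt T\Big)d .
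\]
By \eqref{small}, $d=0$, so $N$ is null.

Second, the optional set $\{(t,\omega):t\in[t_0,t_1),\ x_t<r-\eta,\ Y_t=\gamma_2\}$ is evanescent. Otherwise, the section theorem gives a stopping time $S$, finite with positive probability, whose graph lies in this set. Let $S'>S$ be the first later time with $x\ge r-\eta$, capped at $t_1$. Then
\[
\E[(Y_{S'}-Y_S)1_{\{S<\infty\}}]=-\E\Big[1_{\{S<\infty\}}\int_S^{S'}f_x\,dt\Big]>0,
\]
which contradicts $Y\le\gamma_2$.

By \eqref{slack}, $d\xi^-$ therefore does not charge $\{t\in[t_0,t_1):x_t<r-\eta\}$. In particular, $x$ does not jump into this set. Given $t$ in the set, let $u$ be the supremum of the earlier times in $[t_0,t)$ at which $x\ge r-\eta$. Then $x_u\ge r-\eta$, and $x_t\ge x_u+\sigma(W_t-W_u)\ge r-\eta-2\sigma W^*$. This proves \eqref{track}.

Step 5. Since $\E(W^*)^2\le4T$, \eqref{track} shows that the map from $\mu$ to the flow of its optimal control sends $\mathcal K^\tau$ into itself. The map is continuous by \eqref{mono}. Its image is relatively compact by Lemma \ref{moments} and Helly's theorem. Schauder's theorem gives a solution of (MFG-FV) that satisfies \eqref{track}.

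For small $\sigma$, this solution has $|\bar x_t-r_t|\le|b-a|/4$ for all $t<T$. So its mean jumps at $\tau$ by at least $|b-a|/2$, and different values of $\tau$ give different solutions. None of them satisfies \eqref{near}, so none is attainable. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{CGL} H. Cao, X. Guo and J. S. Lee, ``Approximation of mean field games to $N$-player stochastic games, with singular controls,'' arXiv:1703.04437; see also arXiv:2202.06835.
\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, ``Long time average of mean field games,'' \emph{Netw. Heterog. Media}, vol.~7, 2012.
\bibitem{Cirant} M. Cirant, ``On the existence of oscillating solutions in non-monotone mean-field games,'' \emph{J. Differential Equations}, vol.~266, 2019.
\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger, ``A selection principle for submodular potential mean field games,'' arXiv:2612.15559.
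\bibitem{DH} R. Denkert and U. Horst, ``Extended mean-field games with multi-dimensional singular controls and non-linear jump impact,'' arXiv:2402.09317.
\bibitem{DF} J. Dianetti and G. Ferrari, ``Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria,'' \emph{SIAM J. Control Optim.}, vol.~58, 2020.
\bibitem{FH} G. Fu and U. Horst, ``Mean field games with singular controls,'' \emph{SIAM J. Control Optim.}, vol.~55, 2017.
\bibitem{HS} J. Hofbauer and G. Sorger, ``Perfect foresight and equilibrium selection in symmetric potential games,'' \emph{J. Econom. Theory}, vol.~85, 1999.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, 2007.
\bibitem{LZ} J. Li and G. \v{Z}itkovi\'c, ``Existence, characterization, and approximation in the generalized monotone-follower problem,'' \emph{SIAM J. Control Optim.}, vol.~55, 2017.
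\bibitem{MM} A. Matsui and K. Matsuyama, ``An approach to equilibrium selection,'' \emph{J. Econom. Theory}, vol.~65, 1995.
\bibitem{MT} J.-L. Menaldi and M. I. Taksar, ``Optimal correction problem of a multidimensional stochastic system,'' \emph{Automatica}, vol.~25, 1989.
\bibitem{MRS} A. Mielke, R. Rossi and G. Savar\'e, ``BV solutions and viscosity approximations of rate-independent systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~18, 2012.
\end{thebibliography}
\end{document}
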